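# The Price of Depth: Hierarchical Scheduling of Malleable Parallel Jobs without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract:** Large computing platforms pass processors down a tree of schedulers. The simplest policy, EQUI-EQUI, lets each node share its processors equally among the children that have unfinished jobs. We ask how its makespan depends on the height $h$ of the tree, and whether another scheduler can do better when a subtree reports only whether it has finished. On the complete $d$-ary tree with at least as many processors as leaves, we show that every deterministic scheduler of this kind has competitive ratio at least $\kappa_d^h$, for an explicit constant $\kappa_d>1$. EQUI-EQUI achieves $\kappa_d^{h+o(h)}$. For the binary tree with $n$ leaves, the optimal deterministic ratio is thus $n^{\gamma+o(1)}$ with $\gamma\approx0.1207$, compared with $\Theta(\ln n/\ln\ln n)$ in a flat system. For $n$ jobs and fixed $h$, in the worst case over trees and numbers of processors, the optimal deterministic ratio is $(1+o(1))(\ln n/(h\ln\ln n))^h$, and randomization does not improve its order.

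## 1 Introduction

Grids, clouds and operating systems often allocate processors in stages. A root scheduler divides the machine among groups, each group divides its part among subgroups, and so on down to the jobs. An algorithm for such a system is scalable if its guarantee survives the addition of levels.

Cao, Sun, Qian and Wu [1] obtained scalability through feedback. In their algorithm AC-DS, jobs estimate their processor desires, and each node reports the sum of its children's desires. With equal scheduling quanta at all levels, AC-DS is $2(c+1)$-competitive for makespan at any depth, where $c$ bounds the factor by which a job's average parallelism changes between quanta. Their experimental baseline, EQUI-EQUI, needs no desires. They simulate it on two to five levels, but do not analyze it.

One might expect this baseline to scale as well. In a flat system, equi-partitioning is $\Theta(\ln n/\ln\ln n)$-competitive, and for the objective of set response time an additional level costs only a constant factor [2]. Moreover, on a full balanced tree all jobs start with the same share that they would have in a flat system. In this paper, we show that depth nevertheless costs an exponential factor, and we determine its base. We call a scheduler *feedback-free* if a subtree tells its parent only whether it contains an unfinished job. Our contributions are the following.

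- We determine the cost of a level. Let
$$\kappa_d=\sup_{0<\alpha<1}\Big(\sum_{y=1}^d\big(y^\alpha-(y-1)^\alpha\big)^{1/(1-\alpha)}\Big)^{1-\alpha}.$$
On the complete $d$-ary tree of height $h$ with at least $d^h$ processors, no deterministic feedback-free scheduler has ratio below $\kappa_d^h$. EQUI-EQUI achieves $\kappa_d^{h+O(h^{2/3}\ln 2h)}$ (Theorem 1).

- For fixed $h$ and $n$ jobs, we show that EQUI-EQUI is $(1+o(1))(\ln n/(h\ln\ln n))^h$-competitive on every tree. On the complete $n$-ary tree with at least $n$ processors, this is optimal among deterministic feedback-free schedulers, including the leading constant. Randomization gains at most a factor $(h+1)^h+o(1)$ there (Theorem 2).

If nodes could report their numbers of unfinished jobs, they could simulate flat equi-partitioning at any depth. The loss is therefore due to the information that the levels hide from each other.

Section 2 gives the model. Section 3 treats a growing number of levels, and Section 4 a fixed number. Section 5 reviews related work and the origins of our techniques, and Section 6 concludes.

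## 2 Hierarchical Scheduling Model

The system has $P$ processors and is organized as a rooted tree with all leaves at depth $h$. This corresponds to $K=h+1$ levels in [1]. Shorter branches can be padded with single-child nodes. Each leaf holds at most one job. The root owns all processors, and at time $t$ each node $v$ distributes at most its own allocation $a_v(t)$ among its children. As in the analysis of [1], allocations may be fractional and reallocation is free. We impose no scheduling quantum.

A job is a finite sequence of phases, each with an amount of work and a parallelism of at least 1. It executes at a rate equal to the minimum of its allocation and its current parallelism. Job $j$ has total work $w_j$ and span $l_j$, the latter being its running time on unlimited processors. A *batch* is a set of jobs released at time 0.

Let $M$ be a scheduler's makespan and $M^*$ the offline optimum. The competitive ratio is the supremum of $M/M^*$. We use the standard bound
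$$M^*\ \ge\ B:=\max\Big\{\frac1P\sum_jw_j,\ \max_jl_j\Big\}.$$
A job is *satisfied* when its allocation is at least its parallelism, and *deprived* otherwise. Job $j$ is satisfied for a total time of at most $l_j$, and a deprived job uses its whole allocation.

A node is *active* if its subtree contains a released, unfinished job. A deterministic scheduler is *feedback-free* if the allocations made by a node $v$ at time $t$ are determined by $t$ and by the activity histories of the children of $v$ and the children of its ancestors. Thus any information may flow downward. All nodes may know the tree, $P$, and a bound $n$ on the number of jobs. A randomized scheduler is a distribution over deterministic ones, and its ratio uses the expected makespan on a fixed instance.

Our lower bounds use the following consequence of the definition.

**Isolation property.** In a batch, as long as a node $u$ stays active, neither $a_u$ nor the execution outside its subtree depends on the jobs inside the subtree. The same holds for several subtrees at once.

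Indeed, those jobs directly affect the outside only through the activity of $u$ and its ancestors, all of which stay active.

EQUI-EQUI is the feedback-free scheduler that divides each allocation equally among the active children. For its upper bounds it suffices to consider batches. The last release occurs by time $M^*$, and the remaining jobs then form a batch with no larger $B$. Hence a bound $M\le RB$ for batches gives ratio $R+1$ with release times.

## 3 Scalability with the Number of Levels

In this section, we reduce lower bounds for all deterministic feedback-free schedulers to a question about equal shares. We then answer that question up to lower-order terms in the exponent.

### 3.1 Deadline Patterns

A *pattern* assigns a deadline $C_j\ge0$ to each leaf. For a node $v$, let $C_v$ be the largest deadline in its subtree. We call $v$ *alive* during $[0,C_v)$, and write $m_v(t)$ for its number of alive children. The *length* of the pattern is $T=C_{\rm root}$.

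The *share* of the root is 1 while it is alive. An alive child $u$ of $v$ has share $s_u(t)=s_v(t)/m_v(t)$, and a node that is not alive has share 0. Each $s_v$ is nondecreasing on $[0,C_v)$. The *cost* of the pattern is
$$F=\sum_j\int_0^{(C_j-1)^+}s_j(t)\,dt .$$
The completion times of a batch under EQUI-EQUI form a pattern with $a_v=Ps_v$, where empty leaves have deadline 0.

**Lemma 1.** *Consider a pattern on a complete $d$-ary tree with length $T$, cost $F$ and $\nu\le P$ leaves of positive deadline. For every deterministic feedback-free scheduler, some batch of $\nu$ jobs has $M\ge T$ and $M^*\le1+F$.*

*Proof.* Choose a uniformly random automorphism $\pi$ of the tree. For each $j$ with $C_j>0$, place a job at $\pi(j)$. It has parallelism $P$ until time $(C_j-1)^+$, followed by one unit of work with parallelism 1. For each $\pi$, the resulting execution is also that of a fixed batch, whose parallel phases contain exactly the work they received. The job at $\pi(j)$ cannot finish before $C_j$. Hence $\pi(v)$ is active whenever $v$ is alive, and $M\ge T$.

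We claim that $\mathbb E\,a_{\pi(v)}(t)\le Ps_v(t)$ whenever $v$ is alive. This holds at the root. Let $u,u'$ be children of $v$ that are alive at $t$, and let $\tau$ be an automorphism that exchanges their subtrees and fixes everything else. The placements $\pi$ and $\pi\tau$ differ only under $\pi(u)$ and $\pi(u')$. Both nodes are active throughout $[0,t]$ in both executions, so by isolation each receives the same allocation in the two executions.

Since $\pi\tau$ is uniform and $\pi\tau(u)=\pi(u')$, we get $\mathbb E\,a_{\pi(u)}(t)=\mathbb E\,a_{\pi(u')}(t)$. These $m_v(t)$ equal expectations sum to at most $\mathbb E\,a_{\pi(v)}(t)$, which proves the claim by induction.

The expected total parallel work is therefore at most $PF$. Fix a $\pi$ that meets this bound. An offline scheduler runs the parallel phases one after another in time at most $F$, and then all sequential phases together in time 1. ∎

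**Corollary 1.** *On a complete $d$-ary tree, for batches of at most $n\le P$ jobs, the ratio of EQUI-EQUI is at most twice that of any deterministic feedback-free scheduler.*

*Proof.* Scale a batch so that its largest span is 1, and take its pattern under EQUI-EQUI. Shares are nondecreasing and each job is satisfied for at most one time unit, so $PF\le\sum_jw_j$. Thus $T/(1+F)\ge M/(2M^*)$, and Lemma 1 applies. ∎

### 3.2 A Hard Pattern

For $d\ge2$ and $0<\alpha<1$, define
$$\delta_y=y^\alpha-(y-1)^\alpha,\qquad \kappa_d(\alpha)=\Big(\sum_{y=1}^d\delta_y^{1/(1-\alpha)}\Big)^{1-\alpha},\qquad \kappa_d=\sup_\alpha\kappa_d(\alpha).$$
The sequence $\delta_y$ decreases from $\delta_1=1$, and
$$1.08<\sqrt{4-2\sqrt2}=\kappa_2(1/2)\le\kappa_d\le d .$$
Also, $\delta_y\ge\alpha y^{\alpha-1}$ for all $y$, and $\delta_y\le\alpha(y-1)^{\alpha-1}$ for $y\ge2$. With $H_d$ the harmonic number, this gives
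$$\alpha H_d^{1-\alpha}\le\kappa_d(\alpha)\le1+\alpha H_d^{1-\alpha}.$$
Hence $\kappa_d\sim\ln d/(e\ln\ln d)$ as $d\to\infty$, and $\ln(6\ln d)=O(\ln\kappa_d)$ for all $d\ge2$.

**Lemma 2.** *For every $\alpha\in(0,1)$, the complete $d$-ary tree of height $h$ has a pattern with $T/(1+F)\ge\kappa_d(\alpha)^h$.*

*Proof.* Write $\kappa=\kappa_d(\alpha)$. Put $z_y=\delta_y^{\alpha/(1-\alpha)}\kappa^{-1/(1-\alpha)}$ for $y\le d$, and $z_{d+1}=0$. This sequence is decreasing, and
$$\sum_{y=1}^d\delta_yz_y=1,\qquad \sum_{y=1}^dz_y^{1/\alpha}=\kappa^{-1/\alpha}.$$
The numbers $\theta_m=m^\alpha(z_m-z_{m+1})$ are positive, and summation by parts gives $\sum_m\theta_m=1$.

Set $T=\kappa^h/(1-\alpha)$ and construct the pattern from the root downward. Given $C_v$ and $s_v$, let $N_v=\int s_v^\alpha\,dt$. Cut $[0,C_v)$ into consecutive intervals $I_d,\dots,I_1$ with $\int_{I_m}s_v^\alpha\,dt=\theta_mN_v$. Give the $y$-th child the end of $I_y$ as its deadline. Exactly $m$ children are alive during $I_m$, so the $y$-th child $u$ satisfies
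$$N_u=N_v\sum_{m\ge y}\theta_mm^{-\alpha}=N_vz_y .$$
Each level therefore multiplies the sum of the values $N_v^{1/\alpha}$ by $\kappa^{-1/\alpha}$. At the leaves,
$$\sum_jN_j^{1/\alpha}=(T/\kappa^h)^{1/\alpha}=(1-\alpha)^{-1/\alpha}.$$

For a leaf with $C_j>1$, write $N_j=N'+N''$, where $N''$ is the integral over $[C_j-1,C_j)$. Before this interval, monotonicity gives $s_j^\alpha\le N''$. By the weighted AM–GM inequality,
$$\int_0^{C_j-1}s_j\,dt\le N'(N'')^{(1-\alpha)/\alpha}\le\alpha(1-\alpha)^{(1-\alpha)/\alpha}N_j^{1/\alpha}.$$
Summing gives $F\le\alpha/(1-\alpha)$, so $T/(1+F)\ge\kappa^h$. ∎

### 3.3 Performance Analysis

Fix the pattern of a batch under EQUI-EQUI on a tree with fan-out at most $d$. For $\lambda>0$, define
$$S_k(\lambda)=\sum_{v\text{ at depth }k}s_v(C_v-\lambda).$$
A pair $(\lambda,\mu)$ of positive numbers is *attained at depth $k$* if $\lambda S_k(\lambda)\ge\mu$. The pair $(T,T)$ is attained at depth 0. At the leaves, we have
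$$(\lambda,\mu)\text{ attained at depth }h\ \Longrightarrow\ \min\{\lambda,\mu\}\le2B. \tag{1}$$
To see this, suppose $\lambda>2B$. A job with $C_j\ge\lambda$ is deprived for at least half of its last $\lambda$ time units, so $w_j\ge P\lambda s_j(C_j-\lambda)/2$. Summing yields $\mu\le2B$.

We will move an attained pair down the tree while keeping both coordinates large. The first step bounds any chosen average of their logarithmic losses over a block of levels.

**Lemma 3.** *Let $(\lambda,\mu)$ be attained at depth $k$, let $1\le\ell\le h-k$, and let $\alpha\in(0,1)$. There are $x,y\ge0$ such that $(\lambda e^{-y},\mu e^{-x})$ is attained at depth $k+\ell$ and*
$$\alpha x+(1-\alpha)y\le\ell\ln\kappa_d+\ln(6\ell\ln d).$$

*Proof.* Let $v$ range over the nodes at depth $k$ with $C_v\ge\lambda$. The weights $p_v=s_v(C_v-\lambda)/S_k(\lambda)$ sum to 1. For a descendant $u$ that is $\ell$ levels below $v$, let $r_u=s_u/s_v$ on $[C_v-\lambda,C_u)$, and let $r_u=0$ elsewhere. On that interval $r_u$ is a product of factors $1/m_w(t)$, so it is nondecreasing. For $z\in(0,1]$, put
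$$g_u(z)=p_v\,r_u(C_u-\lambda z),\qquad g(z)=\sum_ug_u(z),$$
where the sum covers the descendants of all the nodes $v$.

The function $g$ is nonincreasing and at most $d^\ell$. For each $v$, its descendants satisfy $\sum_ur_u=1$ on $[C_v-\lambda,C_v)$. Hence $\int_0^1g=1$, and so $zg(z)\le1$. Since $s_v$ is nondecreasing,
$$S_{k+\ell}(\lambda z)\ge S_k(\lambda)\,g(z). \tag{2}$$

Rank the children of every node by nonincreasing deadline. Let $\delta(u)$ be the product of the values $\delta_i$ over the ranks $i$ on the path from $v$ to $u$. The alive children of a node always have ranks $1,\dots,m$ for some $m$, and $\sum_{i\le m}\delta_im^{-\alpha}=1$. Induction over the $\ell$ levels gives
$$\sum_{u\text{ below }v}\delta(u)\,r_u(t)^\alpha=1\qquad\text{for }t\in[C_v-\lambda,C_v).$$
Average over $t$, sum with weights $p_v$, and apply Hölder's inequality:
$$1=\int_0^1\sum_{v,u}p_v^{1-\alpha}\delta(u)g_u^\alpha\,dz\le\Big(\sum_{v,u}p_v\delta(u)^{1/(1-\alpha)}\Big)^{1-\alpha}\int_0^1g^\alpha\,dz\le\kappa_d^\ell\int_0^1g^\alpha\,dz .$$

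Let $z_0=d^{-2\ell}/2$. The interval $(0,z_0)$ contributes at most $d^{-\ell}/2\le\kappa_d^{-\ell}/2$ to $\int g^\alpha$. Since $\int_{z_0}^1dz/z\le3\ell\ln d$, some $z\in[z_0,1]$ has
$$zg(z)^\alpha\ge\kappa_d^{-\ell}/(6\ell\ln d).$$
Take $e^{-y}=z$ and $e^{-x}=zg(z)$. Then $x,y\ge0$ and $\alpha x+(1-\alpha)y=-\ln(zg(z)^\alpha)$. The new pair is attained by (2). ∎

For a fixed $\alpha$, the whole loss might fall on one coordinate. We prevent this by choosing a new $\alpha$ for every block.

**Lemma 4.** *In each of $r\ge1$ rounds, a player announces $\alpha\in(0,1)$ and an opponent chooses $x,y\ge0$ with $\alpha x+(1-\alpha)y\le1$. The player can keep both totals $X=\sum x$ and $Y=\sum y$ at most $r+O(\sqrt r\ln2r)$.*

*Proof.* Let $\eta=1+\sqrt r$. For the current totals, define
$$\Psi=\min_{Z>\max\{X,Y\}}\big[Z-\eta\ln((Z-X)(Z-Y))\big].$$
The minimizer satisfies $\eta/(Z-X)+\eta/(Z-Y)=1$. The player announces $\alpha=\eta/(Z-X)$, which forces $x/(Z-X)+y/(Z-Y)\le1/\eta$. The same $Z$ remains admissible after the round, and $(Z-X)(Z-Y)$ is multiplied by at least $1-1/\eta$. Thus $\Psi$ grows by at most $-\eta\ln(1-1/\eta)\le1+1/\sqrt r$.

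Initially $\Psi=2\eta-2\eta\ln(2\eta)$. At the final minimizer, one of $Z-X$ and $Z-Y$ is at most $2\eta$, and the other is at most $Z$. It follows that
$$Z-\eta\ln\frac Z{2\eta}\le r+3\sqrt r+2 .$$
The left side is at least $Z/2$, so $Z\le12r$. Substituting this into the logarithm gives $Z\le r+O(\sqrt r\ln2r)$. ∎

**Theorem 1.** *Let $d\ge2$ and $h\ge1$.*

1. *On the complete $d$-ary tree of height $h$ with $P\ge d^h$, every deterministic feedback-free scheduler has competitive ratio at least $\kappa_d^h$, even for batches.*
2. *On every tree of height $h$ and fan-out at most $d$, for any $P$ and any release times, EQUI-EQUI is $\kappa_d^{h+O(h^{2/3}\ln2h)}$-competitive. The implied constant is absolute.*

*Proof.* Part 1 follows from Lemmas 1 and 2 by taking the supremum over $\alpha$.

For part 2, divide the levels into $r=\lceil h/\ell\rceil$ blocks of at most $\ell=\lceil h^{1/3}\rceil$ levels each. Put
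$$c=\ell\ln\kappa_d+\ln(6\ell\ln d)=(\ell+O(\ln2\ell))\ln\kappa_d .$$
Start from $(T,T)$ and apply Lemma 3 to each block. Choose $\alpha$ by Lemma 4, with losses measured in units of $c$. This produces a pair attained at depth $h$ whose coordinates are both at least $T\exp(-c(r+O(\sqrt r\ln2r)))$. By (1),
$$T\le2B\exp\big(c(r+O(\sqrt r\ln2r))\big)=B\,\kappa_d^{h+O(h^{2/3}\ln2h)}.$$
The additive 1 for release times is absorbed because $\kappa_d>1.08$. ∎

Since $\kappa_d>1$ already for $d=2$, neither small fan-out nor perfect balance makes such a hierarchy scalable.

**Corollary 2.** *On the complete binary tree with $n$ leaves and $P\ge n$, the optimal ratio of deterministic feedback-free schedulers is $n^{\gamma+o(1)}$, where $\gamma=\log_2\kappa_2$. EQUI-EQUI attains this exponent.*

Numerically, the maximum occurs near $\alpha=0.38$, with $\kappa_2\approx1.087$ and $\gamma\approx0.1207$.

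## 4 A Fixed Number of Levels

In this section, $h$ is fixed and the number of jobs is at most $n$, with $n\to\infty$. Let
$$R_h(n)=\Big(\frac{\ln n}{h\ln\ln n}\Big)^h .$$
We first bound the makespan of EQUI-EQUI, then construct a matching pattern, and finally handle randomization.

### 4.1 An Upper Bound for All Trees

**Lemma 5.** *On any tree of height $h$, EQUI-EQUI completes a batch of at most $n$ jobs in time $T\le(1+o(1))R_h(n)B$.*

*Proof.* Let $\Lambda=h\ln\ln n-\ln\ln\ln n$. Put $q(1)=\Lambda$ and $q(y)=\ln(y/(y-1))$ for $y\ge2$. Rank children by nonincreasing deadline. A job $j$ is identified by the ranks $(y_1,\dots,y_h)$ on its path, and we set $q_j=\prod_iq(y_i)$.

We first bound $\sum_jq_j$. For large $n$ we have $q(y)\le\Lambda/y$, so jobs with $\prod y_i>n$ contribute at most $\Lambda^h$ in total. For the other jobs, represent rank 1 by the interval $(-\Lambda,0]$ and rank $y\ge2$ by $(\ln(y-1),\ln y]$. The jobs become disjoint boxes of volumes $q_j$ inside the simplex $\{x:x_i>-\Lambda,\ \sum x_i\le\ln n\}$. Hence
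$$\sum_jq_j\le\Lambda^h+\frac{(\ln n+h\Lambda)^h}{h!}=(1+o(1))\frac{(\ln n)^h}{h!}.$$

Now fix $t<T$. For an unfinished job $j$, let $m_1,\dots,m_h$ be the numbers of alive children of its ancestors. Assign it the box $\prod_i\big((y_i-1)/m_i,\ y_i/m_i\big]$, of volume $s_j(t)$. By induction on the height, these boxes partition $(0,1]^h$.

Consider the measure with density $1/\prod u_i$ on the region of this cube where $\prod u_i\ge e^{-\Lambda}$. The substitution $x_i=-\ln u_i$ shows that its total mass is $\Lambda^h/h!$. The box of $j$ has mass at most $e^\Lambda s_j(t)$. It also has mass at most $q_j$, as is seen by integrating each coordinate separately and using $u_i\ge e^{-\Lambda}$. Therefore
$$\frac{\Lambda^h}{h!}\le e^\Lambda\sum_{j\text{ deprived}}s_j(t)+\sum_{j\text{ satisfied}}q_j .$$
Integrating over time gives $T\Lambda^h/h!\le(e^\Lambda+\sum_jq_j)B$. Since $e^\Lambda=o((\ln n)^h)$, the lemma follows. ∎

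### 4.2 A Matching Pattern

**Lemma 6.** *Fix $A\ge h$ and $\varepsilon>0$. For large $n$, the complete $n$-ary tree of height $h$ has a pattern with*
$$T\ge(1-\varepsilon)\Big(\frac{\ln n}{A\ln\ln n}\Big)^h,\qquad F=o\big((\ln n)^{h-A}\big).$$
*It has $o(n)$ leaves of positive deadline and $o((\ln n)^h)$ distinct deadlines.*

*Proof.* Fix a large integer $G$, and put
$$b=\lceil(\ln n)^{A/G}\rceil,\qquad \rho_0=\lfloor\log_b(n/(\ln n)^h)\rfloor,\qquad \Delta=(G+1)^2 .$$

*Structure.* The root has *size* $\rho_0$. A node $v$ of size $\rho$ uses its first $b^\rho$ children and gives the others deadline 0. Its $y$-th child has *class* $r=\lceil\log_by\rceil$ and size $\rho-r$. We will cut $[0,C_v)$ into consecutive, possibly empty, *slots* numbered $\rho,\dots,0$. Children of class $r$ get the end of slot $r$ as their deadline. Thus exactly $b^x$ children are alive during slot $x$.

The root has *slack* $G$ at all times. If $v$ has slack $\beta_v(t)$ at a time in slot $x$, a child of class $r\le x$ has slack $\beta_v(t)-(x-r)$. Each node's slack is an integer, at most $G$, and nondecreasing in time.

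Let $\omega_k(\beta)=\binom{\beta+k}{k}$ for $\beta\ge0$ and $\omega_k(\beta)=0$ otherwise, so that $\omega_k(\beta)=\sum_{i\ge0}\omega_{k-1}(\beta-i)$. The *load* of a node $v$ of height $k$ is $\int_0^{C_v}\omega_k(\beta_v(t))\,dt$. Define nondecreasing capacities by
$$c_0(\rho)=1,\qquad c_k(\rho)=\sum_{i=0}^{\rho-\Delta}c_{k-1}(i).$$
Then $c_k(\rho)\sim\rho^k/k!$ as $\rho\to\infty$. We maintain the invariant that a node of height $k$ and size $\rho$ has load at most $c_k(\rho)$. It holds at the root if we take $T=c_h(\rho_0)/\omega_h(G)$.

*Cutting the slots.* Put the initial interval of negative slack into slot $\rho$. It carries no load. The remaining time consists of at most $G+1$ intervals of constant slack. Pour these in order into slots $\rho,\rho-1,\dots$, closing slot $x$ as *full* when its load reaches $c_{k-1}(\rho-x)$. Whenever an interval is used up, close the current slot and leave the next $G$ slots empty.

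This last rule affects at most $\Delta$ slots. If the slots ran out, the full ones would hold load at least $c_k(\rho)$ with positive load left over, contradicting the invariant. Hence all the time fits.

A child of class $r$ receives load only from slots $r,\dots,r+G$. Because of the gaps, at most one nonnegative slack value $\beta$ occurs in these slots. If none occurs, the child's load is zero. Otherwise, each of the slots contains at most $c_{k-1}(\rho-r)/\omega_k(\beta)$ time with slack $\beta$. The child's load is then at most
$$\frac{c_{k-1}(\rho-r)}{\omega_k(\beta)}\sum_{i\ge0}\omega_{k-1}(\beta-i)=c_{k-1}(\rho-r),$$
which maintains the invariant.

*Estimates.* Since $\omega_h(G)\le(G+h)^h/h!$ and $\rho_0\sim G\ln n/(A\ln\ln n)$, the bound on $T$ holds when $G$ is large enough.

A leaf has load at most 1, so its slack is negative before time $C_j-1$. At a fixed time $t$, walk down from the root by choosing an alive child uniformly. The walk ends at $j$ with probability $s_j(t)$. Conditional on the earlier steps, a step lowers the slack by at least $i$ with probability at most $b^{-i}$. A union bound over the ways of writing $G+1$ as a sum of $h$ nonnegative integers shows that the final slack is negative with probability at most $(G+2)^hb^{-G-1}$. Therefore
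$$F\le T(G+2)^hb^{-G-1}=o\big((\ln n)^{h-A}\big).$$

Finally, the deadline of a used leaf is determined by the classes on its path, and these sum to at most $\rho_0$. There are at most $(\rho_0+1)^h=o((\ln n)^h)$ class sequences. Each is shared by at most $b^{\rho_0}\le n/(\ln n)^h$ leaves. ∎

### 4.3 Randomized Schedulers

Lemma 1 sets the work of each job after observing its allocation. Against a randomized scheduler, the work must be fixed in advance. A subtree that receives too many processors may then finish early and reveal information. The next lemma controls this effect.

Given a pattern, the points $C_j$ and $(C_j-1)^+$ cut $[0,T)$ into intervals, which we call *periods*.

**Lemma 7.** *Consider a pattern on the complete $d$-ary tree of height $h$ with length $T>0$, cost $F$, $D$ periods, and $\nu$ leaves of positive deadline. Let $\Gamma\ge4hD$. There is a random batch in which each job has a phase of parallelism $P$ followed by one unit of sequential work, such that:*

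- *the expected number of jobs is at most $2^h\nu$, and the expected parallel work is at most $(2\Gamma)^hPF$;*
- *every deterministic feedback-free scheduler has $M\ge T$ with probability at least $1-2hD/\Gamma$.*

*Proof.* Give every node of the system a *type*, which is a node of the pattern at the same depth. The root's type is the root. At a node of type $v$, choose one *planted* child uniformly, and give it as its type a fixed child of $v$ with deadline $C_v$. Give the other children independent uniform types among the children of $v$.

A leaf of type $j$ with $C_j>0$ holds a job with parallel work $\Gamma^hP\int_0^{(C_j-1)^+}s_j$. Each leaf type occurs at most $2^h$ times in expectation, which proves the first assertion.

A node of type $v$ at depth $i$ has *budget* $\Gamma^iP\int_Is_v$ in each period $I\subseteq[0,C_v)$. It is *within budget up to $t$* if, by time $t$, the processor time it has received exceeds none of these budgets. It *fails* if it becomes inactive at a time $t<C_v$ while within budget up to $t$. We claim that, for any type and any fixed jobs outside its subtree, a node of height $k$ fails with probability at most $2kD/\Gamma$. The root is always within budget, so the claim implies the second assertion.

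A leaf within budget makes no sequential progress before $(C_j-1)^+$, so it cannot fail. Now consider a node $\xi$ of type $v$ and height $k\ge1$. In a period $I\subseteq[0,C_v)$, let $m_I$ be the number of alive children of $v$. All these child types have the same budget $V_I>0$, and the budget of $\xi$ is $m_IV_I/\Gamma$.

For a child $e$ of $\xi$, consider the *reference execution* in which $e$ stays active forever and its siblings have independent uniform types. By isolation, an actual execution with the same sibling subtrees agrees with it outside $e$, and in the allocation to $e$, while $e$ is active. Let $\mathcal E_{e,I}$ be the event that, at some time $\tau$ in the closure of $I$, the reference execution satisfies three conditions:

- $\xi$ is within budget up to $\tau$;
- $e$ has received at most $V_{I'}$ in every earlier period $I'$;
- $e$ has received exactly $V_I$ in $I$.

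To bound the probabilities of these events, consider an auxiliary experiment in which all $d$ children of $\xi$ have independent uniform types. Fix sibling subtrees for which $\mathcal E_{e,I}$ holds. By induction, with probability at least $m_I/(2d)$, the type of $e$ is alive throughout $I$ and $e$ does not fail. In that case $e$ stays active until $\tau$, so it actually receives $V_I$ in $I$ while $\xi$ is within budget. The budget of $\xi$ allows at most $m_I/\Gamma$ children to do this. Taking expectations gives
$$\sum_e\Pr(\mathcal E_{e,I})\le2d/\Gamma .$$

Return to the actual distribution, with $e$ the planted child. If $\xi$ fails, then either $e$ fails or $e$ exceeds a budget before becoming inactive. In the latter case, $\mathcal E_{e,I}$ holds for the first period $I$ in which this happens. Since $e$ is uniform, that case has probability at most $2D/\Gamma$. Adding the bound $2(k-1)D/\Gamma$ for the former case proves the claim. ∎

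### 4.4 The Competitive Ratio

**Theorem 2.** *Fix $h\ge1$, and consider instances with at most $n$ jobs as $n\to\infty$.*

1. *On every tree of height $h$, for any $P$ and any release times, EQUI-EQUI is $(1+o(1))R_h(n)$-competitive.*
2. *On the complete $n$-ary tree of height $h$ with $P\ge n$, every deterministic feedback-free scheduler has ratio at least $(1-o(1))R_h(n)$, even for batches.*
3. *In the setting of part 2, every randomized feedback-free scheduler has ratio at least $(1-o(1))R_h(n)/(h+1)^h$.*

*Proof.* Part 1 follows from Lemma 5. For part 2, apply Lemma 1 to the pattern of Lemma 6 with $A=h$. Its cost is $o(1)$, and $\varepsilon$ is arbitrary.

For part 3, take $A=h(h+1)$ in Lemma 6 and $\Gamma=(\ln n)^h$ in Lemma 7. Then $D=o(\Gamma)$ and $(2\Gamma)^hF=o(1)$. Let $\chi$ indicate that the random batch has at most $n$ jobs. By Markov's inequality, $\Pr(\chi=1)=1-o(1)$. Averaging also over the scheduler's randomness, we get $\mathbb E[\chi M]\ge(1-o(1))T$. The offline schedule from Lemma 1 gives $\mathbb E[\chi M^*]\le1+o(1)$. Hence some fixed batch of at most $n$ jobs has ratio at least $(1-o(1))T$. ∎

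Thus a single layer of groups between the root and the jobs already squares the order of the worst-case ratio.

## 5 Related Work

*Hierarchical and adaptive scheduling.* Recursive partitioning of processor capacity appears in the schedulers of Goyal et al. [6] and Chandra and Shenoy [7]. Agrawal et al. [4] analyzed parallelism feedback for individual jobs. Feedback-driven guarantees for hierarchies of arbitrary depth were given by Cao et al. [1] for makespan, and by Sun et al. [3] for set response time. Our division of time into satisfied and deprived parts follows this literature. Our hard jobs change their parallelism abruptly, so we do not impose the bounded transition factor used to analyze AC-DS.

*Non-clairvoyant scheduling.* Edmonds et al. [5] analyzed equi-partitioning for the total response time of a batch. The closest work to ours is by Robert and Schabanel [2]. For makespan with $h=1$, they proved an upper bound of $(1+o(1))\ln n/\ln\ln n$, with lower bounds having leading constants $1/2$ for deterministic and $1/4$ for randomized schedulers. Theorem 2 covers every fixed $h$, and at $h=1$ it raises these constants to 1 and $1/2$. Their result for two nested partitions concerns set response time. We take from them the use of monotone shares and of jobs with a parallel phase followed by a sequential one.

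Im et al. [8] obtain a non-clairvoyant lower bound by hiding a distinguished child at each node of a tree, as we also do. Their tree describes resource constraints, and their scheduler is centralized. In the recent lower bounds of Agrawal et al. [9], trees describe precedence within jobs, and the objective is maximum flow time. We know of no earlier analysis of feedback-free makespan as a function of depth.

*Coding with feedback.* Section 3 was guided by an analogy, although its proofs use no coding theorem. Regard an instant of time as a message. At each level, the number $m$ of alive children is a channel input, and a uniform rank in $\{1,\dots,m\}$ is the output. For $d=2$ this is the Z-channel. The channel's Rényi capacity of order $\alpha$ is $\ln\kappa_d(\alpha)/(1-\alpha)$, and $\ln\kappa_d$ is the rate that equals its own sphere-packing exponent.

In these terms, Lemma 2 combines Gallager's function [10] with the quantile splitting of posterior matching [11, 12]. Its last estimate is a form of Stechkin's inequality. The use of blocks with a changing order $\alpha$ comes from Augustin's argument for the sphere-packing bound with feedback, completed by Nakiboğlu [13], whose error term has the same order as ours. Our direct argument gives a bound uniform in $d$. Lemma 4 is an approachability argument in the sense of Blackwell [14], with a standard logarithmic barrier.

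## 6 Conclusions

We have determined how makespan degrades when each subtree reports only whether it has finished. On complete $d$-ary trees with enough processors, each level asymptotically costs deterministic schedulers a factor $\kappa_d$, and EQUI-EQUI attains this rate. For a fixed number of levels, we found the exact deterministic leading constant and the order of the randomized ratio. These are worst-case asymptotic results, and they do not conflict with the modest gaps observed on random workloads in [1].

Two questions remain open. One is whether randomization can lower the base $\kappa_d$ when $d$ is fixed and $h$ grows. The other is how many upward messages per link are needed to remove the exponential dependence on depth.
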